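\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\dell}{{\sf d}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AAS}{{\sc all-agents-sat}}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Satisfying Every Agent in Budget Division:\\ A Phase Transition at $m=\Theta(n^{3/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common budget is split among $m$ projects. Each of $n$ agents proposes a split, and she is satisfied by the outcome if at least $\tau$ projects receive at least what she proposed. Gourv\`es, Lampis, Melissinos and Pagourtzis asked for which $n$ and $m$ all agents can always be satisfied, and proved that three agents can when $\tau=m/2$. We show that the largest threshold which can be guaranteed to everybody changes behavior at $m=\Theta(n^{3/2})$. There are absolute constants $c,C>0$ such that this threshold is exactly $\lfloor \frac{n+1}{2n}m\rfloor$ when $m\ge Cn^{3/2}$, in which case it is reached in polynomial time, and is below $m/2$ when $3\le m\le cn^{3/2}$. In the latter range we determine its distance to $m/2$ up to a constant factor. In particular, for $m\ge 3$, the largest number of agents that can always be satisfied on half of the projects is $\Theta(m^{2/3})$. The previous bounds were $3$ and exponential in $m$. We also answer two computational questions of the same authors. Deciding whether all agents can be satisfied for $\tau=m/2$ is strongly NP-complete, and the best additive error achievable in polynomial time for the egalitarian problem is $\Theta(\sqrt n)$ unless P$=$NP.
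\end{abstract}

\section{Introduction}

When a group shares a budget, its members seldom agree on how to spend it, and a basic task of computational social choice is to find out what can be promised to each of them regardless of their disagreement. Gourv\`es, Lampis, Melissinos and Pagourtzis \cite{GLMP} proposed a model in which such a promise is easy to state: every agent will find at least $\tau$ projects adequately funded. This article is about the largest $\tau$ for which the promise can be kept.

\subsection{The Model}

We use the model of \cite{GLMP}. There are $m\ge 2$ projects, a set $N=[n]$ of $n\ge 2$ agents, and a divisible budget of $1$. Agent $i$ has a demand $\dell^i_j\ge 0$ for project $j$, with $\sum_{j=1}^m \dell^i_j\le 1$. A \emph{solution} is a vector $\x\in[0,1]^m$. Its \emph{total} is $|\x|=\sum_j x_j$, and it is \emph{budget-feasible} if $|\x|\le 1$. Agent $i$ is \emph{locally satisfied} for project $j$ if $x_j\ge \dell^i_j$. We write
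$$\sat_i(\x)=|\{j\in[m]: x_j\ge \dell^i_j\}|.$$
Given a threshold $\tau$, agent $i$ is \emph{satisfied} if $\sat_i(\x)\ge\tau$. The case $\tau=m/2$ is the \emph{at-least-half scenario}.

Let $\tau^*(n,m)$ be the largest integer $\tau$ such that every instance with $n$ agents and $m$ projects has a budget-feasible solution satisfying all agents. It is non-increasing in $n$, since agents can be duplicated.

\begin{example}\label{ex:ladder}
Three agents (rows) have the following demands for four projects (columns).
$$\frac18\left(\begin{array}{cccc}1&1&3&3\\2&2&2&2\\3&3&1&1\end{array}\right)$$
Locally satisfying $k$ agents for a project costs $k/8$. The budget therefore pays for at most $8$ agent-project pairs, and $\tau^*(3,4)\le\lfloor 8/3\rfloor=2$.
\end{example}

Our results are expressed with the following quantities:
$$T=\frac{n+1}{2n}\,m,\qquad
\sigma(r,k)=\begin{cases}\sqrt r&\text{if } r\le k,\\ \sqrt{k\ln(er/k)}&\text{if } r\ge k,\end{cases}
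\qquad \Delta=\min\{m,\sigma(n,m)\}.$$
Note that $1\le\sigma(r,k)\le\sqrt r$ for all positive integers $r,k$. All constants, including those hidden in $O$, $\Omega$ and $\Theta$, are absolute. Algorithmic statements assume rational demands.

\subsection{Contributions and Organization}

Our main result is the following theorem, summarized in Table \ref{tab:main}.

\begin{theorem}\label{thm:main}
There are constants $0<c<C$ such that the following holds for all $n\ge2$ and $m\ge 3$.
\begin{itemize}
\item[(a)] If $m\ge Cn^{3/2}$, then $\tau^*(n,m)=\lfloor T\rfloor$. A budget-feasible solution reaching this threshold can be computed in polynomial time.
\item[(b)] If $cn^{3/2}<m<Cn^{3/2}$, then $|\tau^*(n,m)-m/2|=O(\sqrt n)$.
\item[(c)] If $m\le cn^{3/2}$, then $\tau^*(n,m)=m/2-\Theta(\Delta)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:half}
For $m\ge3$, the largest number of agents that can always be satisfied in the at-least-half scenario is $\Theta(m^{2/3})$.
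\end{corollary}

\begin{table}[ht]
\begin{center}
\caption{\label{tab:main}The largest threshold guaranteed to all agents ($m\ge 3$)}
\begin{tabular}{l|ccc}
&$m\ge Cn^{3/2}$&$m\le cn^{3/2}$ and $m\ge n$&$m\le cn^{3/2}$ and $m\le n$\\
\hline
$\tau^*(n,m)$&$\lfloor \frac m2+\frac m{2n}\rfloor$&$\frac m2-\Theta(\sqrt n)$&$\frac m2-\Theta\big(\min\{m,\sqrt{m\ln(en/m)}\}\big)$
\end{tabular}
\end{center}
\end{table}

We address three questions raised in \cite{GLMP}.

\begin{itemize}
\item For which $n$ and $m$ can everybody be satisfied? Section \ref{sec:general} proves $T-O(\sigma(n,m))\le\tau^*(n,m)\le\lfloor T\rfloor$. Section \ref{sec:many} removes the error term entirely when $m\ge Cn^{3/2}$. Section \ref{sec:few} shows that an error of order $\Delta$ is unavoidable when $3\le m\le cn^{3/2}$. The value $\lfloor T\rfloor$ agrees with every entry of Tables 2 and 3 of \cite{GLMP}, and it suggests that about $m$ agents can be satisfied on half of the projects. Corollary \ref{cor:half} shows that these small cases are misleading.

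\item How hard is it to satisfy everybody in a given instance? Section \ref{sec:complexity} proves that this is strongly NP-complete for $\tau=m/2$. It also shows that $\min_i\sat_i(\x)$ can be maximized in polynomial time up to an additive $O(\sqrt n)$, and that this order is optimal unless P$=$NP. Both problems were left open in \cite{GLMP}.

\item Which total budget is needed to satisfy $n$ agents for $\tau=m/2$? Section \ref{sec:budget} shows that the worst-case answer is exactly $n/(n+1)$ for even $m\ge Cn^{3/2}$, and is $1+\Theta(\Delta/m)$ for $3\le m\le cn^{3/2}$.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{GLMP}. For $\tau=m/2$, it shows that three agents can always be satisfied, and that a budget of $2$ suffices for any number of agents. It also builds an instance with exponentially many agents which requires a budget of $2-O(1/m)$. We are not aware of later bounds on these questions. The three-agent proof permutes the demands within each project, so that the resulting solutions respect the budget on average. Our positive results control the budget by the same averaging principle.

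Other models of budget division measure the distance between the outcome and each proposal \cite{FPPV,CFSU}, or the amount spent on approved projects \cite{TWZ}. They do not count the demands which are met.

Manurangsi and Suksompong \cite{MS} applied discrepancy theory to the division of goods among groups. For a constant number of groups, they showed that envy-freeness up to $\Theta(\sqrt n)$ goods is the best guarantee, and they derived a matching hardness result from Charikar et al.\ \cite{CNN}. Our Proposition \ref{prop:additive} and Theorem \ref{thm:egal} follow this approach. They rely on Spencer's theorem \cite{Spencer}, its deterministic version \cite{LRR}, and bit-by-bit rounding \cite{LSV,Doerr}. The main new steps of the present article are the exact correction of the rounding error in Section \ref{sec:many} and the instance of Section \ref{sec:few} in which no correction is possible.

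The at-least-half scenario is also related to the Colonel Blotto game with a majority objective (see \cite{PM} for a survey). In that language, Corollary \ref{cor:half} says that $\Theta(m^{2/3})$ allocations are necessary and sufficient for every allocation of the same budget to lose a strict majority of the $m$ battlefields to one of them. Our construction uses the classical disc solution of the game \cite{GW} as a building block. Alon et al.\ \cite{ABKKW} studied a similar question without a budget. They proved that the majority tournament of an odd number $m$ of linear orders has a dominating set of size $O(m\log m)$, and that $\Omega(m/\log m)$ can be necessary.

\section{Bounds for Any Number of Projects}\label{sec:general}

Given linear orders $\preceq_1,\dots,\preceq_m$ on $N$, let $A$ be the $n\times n$ matrix with $A_{ik}=|\{j: i\preceq_j k\}|$. We have $A_{ii}=m$ and $A_{ik}+A_{ki}=m$ for $i\ne k$. Hence every vector $q$ satisfies
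\begin{equation}\label{eq:quad}
q^\top Aq=\frac m2\Big(\big(\sum_i q_i\big)^2+\sum_i q_i^2\Big).
\end{equation}

\subsection{An Upper Bound}

The next result extends Example \ref{ex:ladder}. It covers the three negative entries of Tables 2 and 3 of \cite{GLMP}.

\begin{proposition}\label{prop:upper}
We have $\tau^*(n,m)\le\lfloor T\rfloor$. If $m$ is even, then there is an instance in which every solution $\x$ has $\min_i\sat_i(\x)\le T|\x|$.
\end{proposition}

\begin{proof}
Let $r_k=\sum_iA_{ik}$ be the sum of the positions of agent $k$ in the $m$ orders. The average of the $r_k$ is $m(n+1)/2=nT$. We first choose the orders so that the $r_k$ differ by at most one.

If $m$ is even, take $m/2$ pairs of opposite orders. If $m$ is odd, take $(m-3)/2$ such pairs and three more orders, defined as follows. Number the agents and the positions from $0$, and let $s=\lfloor n/2\rfloor$. Agent $i$ has position $i$ in the first order and $(i+s)\bmod n$ in the second. If $n$ is odd, the sum of these two positions takes each of the values $s,s+1,\dots,3s$ once. If $n$ is even, it takes each of the values $s,s+2,\dots,3s-2$ twice. The third order lists the agents by decreasing sum, so that the three positions add up to $3s$ in the first case, and to $3s-2$ or $3s-1$ in the second.

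By the minimax theorem, there are $v>0$ and probability vectors $p,w$ such that $(Ap)_i\ge v$ and $(w^\top A)_k\le v$ for all $i,k$. Define
$$\dell^k_j=\frac1v\sum_{i\preceq_jk}w_i .$$
The demands of agent $k$ sum to $(w^\top A)_k/v\le1$. The agents locally satisfied for project $j$ have total weight at most $vx_j$, as one sees by considering the last of them in $\preceq_j$. Thus $\min_i\sat_i(\x)\le\sum_iw_i\,\sat_i(\x)\le v|\x|$. Moreover,
\begin{equation}\label{eq:v}
v\le\frac1n\sum_i(Ap)_i=\frac1n\sum_kp_kr_k .
\end{equation}
If $nT$ is an integer, which holds when $m$ is even, then all $r_k$ are equal to $nT$ and $v\le T$.

Otherwise, half of the $r_k$ are equal to $nT+\frac12$ and the others to $nT-\frac12$, so $v\le T+\frac1{2n}$. Suppose that equality holds. By (\ref{eq:v}), $p$ is supported on at most $n/2$ agents and $(Ap)_i=v$ for all $i$. Then (\ref{eq:quad}) gives $v=p^\top Ap\ge\frac m2(1+\frac2n)=T+\frac m{2n}$, a contradiction. Hence $v<T+\frac1{2n}$. Since $2nT$ is an integer, it follows that $\lfloor v\rfloor\le\lfloor T\rfloor$.
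\end{proof}

\subsection{A Lower Bound}\label{sec:lower}

Fix an instance. For each project $j$, let $\preceq_j$ list the agents by non-decreasing demand, with ties broken arbitrarily. Setting $x_j=\dell^k_j$ locally satisfies every $i\preceq_jk$.

The next lemma provides a lottery over the agents' proposals under which everybody is locally satisfied at least $T$ times in expectation. The argument is of the same kind as the existence of maximal lotteries \cite{Fishburn}. In addition, the agents who are rarely drawn get noticeably more than $T$, which will be needed in Section \ref{sec:many}.

\begin{lemma}\label{lem:weights}
One can compute in polynomial time a vector $q\ge0$ with $\sum_iq_i=n$ such that
$$(Aq)_i\ge nT+\frac m2\max\{0,\,2-3q_i\}\qquad\text{for all } i\in N.$$
\end{lemma}

\begin{proof}
We need the $2n$ affine functions $f_i(q)=(Aq)_i-nT$ and $g_i(q)=f_i(q)-\frac m2(2-3q_i)$ to be non-negative. This is a linear program, so it remains to prove that it is feasible. By the minimax theorem, it suffices to show that for all $\lambda,\mu\ge0$ with $\sum_i(\lambda_i+\mu_i)=n$, some $q\ge 0$ of sum $n$ makes $\sum_i(\lambda_if_i(q)+\mu_ig_i(q))$ non-negative.

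Take $q=\lambda+\mu$. By (\ref{eq:quad}), $\sum_iq_if_i(q)=\frac m2(\sum_iq_i^2-n)=\frac m2\sum_i(q_i-1)^2$. Therefore
$$\sum_i\big(\lambda_if_i(q)+\mu_ig_i(q)\big)=\frac m2\sum_i\big((q_i-1)^2-\mu_i(2-3q_i)\big).$$
The $i$-th term is clearly non-negative if $2-3q_i\le0$. Otherwise, since $\mu_i\le q_i$, it is at least $(q_i-1)^2-q_i(2-3q_i)=(2q_i-1)^2$.
\end{proof}

Lotteries are turned into solutions with the following consequence of Spencer's theorem. Its proof uses standard tools and appears in Appendix \ref{app:round}.

\begin{lemma}\label{lem:round}
There is a constant $K\ge1$ with the following property. For each $j$ in a finite set $J$, let $y_j$ be a probability distribution on a finite set $\Omega_j$ of options, and let $v(j,\omega)\in\{0,1\}^r$ for $\omega\in\Omega_j$. Then there is a random selection $(\omega_j)_{j\in J}$ such that each $\omega_j$ has distribution $y_j$ and, in every outcome,
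$$\Big\|\sum_{j\in J}\big(v(j,\omega_j)-\E\,v(j,\omega_j)\big)\Big\|_\infty\le K\sigma(r,|J|)\le K\sqrt r .$$
If the $y_j$ are rational, then the outcomes of such a selection can be listed in polynomial time.
\end{lemma}

\begin{proposition}\label{prop:additive}
We have $\tau^*(n,m)\ge T-K\sigma(n,m)$.
\end{proposition}

\begin{proof}
Give project $j$ the option $x_j=\dell^k_j$ with probability $q_k/n$, and associate with it the indicator vector of $\{i:i\preceq_jk\}$. In every outcome of Lemma \ref{lem:round}, $\sat_i(\x)\ge(Aq)_i/n-K\sigma(n,m)\ge T-K\sigma(n,m)$ for all $i$. Since $\E|\x|=\sum_k\frac{q_k}n\sum_j\dell^k_j\le1$, some outcome is budget-feasible.
\end{proof}

\section{Many Projects: The Exact Guarantee}\label{sec:many}

In this section we match Proposition \ref{prop:upper}, with no loss in either the threshold or the budget.

\begin{theorem}\label{thm:exact}
Let $C=1100K$ and $m\ge Cn^{3/2}$, and let $\tau$ be an integer with $m/2\le\tau\le T$. Every instance has a solution of total at most $\tau/T$ which satisfies all agents. It can be computed in polynomial time.
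\end{theorem}

Let us first explain the idea. We use the rounding only to narrow each project down to two close funding levels. Agents with a comfortable margin are already satisfied by the lower levels. Each other agent \emph{owns} $\Omega(m/n)$ projects, in which the choice of the level matters to her and to no other agent without a margin. As $m/n$ is a large multiple of $\sqrt n$, she can cancel her rounding error in these projects.

The difficulty is that corrections have a price, and the price may be correlated with the error. We therefore round two halves of the projects independently, and let each half cancel the errors of the other, much as in sample splitting in statistics. The corrections then cost nothing in expectation.

\begin{proof}
Take the orders of Section \ref{sec:lower} and the vector $q$ of Lemma \ref{lem:weights}. Set
$$\Lambda=\frac{nT}\tau\in[n,n+1],\qquad g=\frac m\Lambda,\qquad R=K\sqrt{2n},\qquad\delta=\frac1{16}.$$
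Since $g\ge\frac{2m}{3n}$, the choice of $C$ gives $g\ge512R$.

\medskip\noindent\textbf{Step 1: a lottery for each project.}
Let $\beta_{ij}=\sum_{k:\,i\preceq_jk}q_k$. For $t\in[0,\Lambda]$, the set $S_j(t)=\{i:t<\beta_{ij}\}$ is an initial segment of $\preceq_j$. The price of a set $S$ of agents in project $j$ is $\pi_j(S)=\max_{i\in S}\dell^i_j$, with $\pi_j(\emptyset)=0$.

Let $t$ be uniform in $[0,\Lambda]$. Agent $k$ is the last element of $S_j(t)$ exactly when $\beta_{kj}-q_k\le t<\beta_{kj}$, which has probability $q_k/\Lambda$. Hence
\begin{equation}\label{eq:price}
\sum_j\E\,\pi_j(S_j(t))=\sum_k\frac{q_k}\Lambda\sum_j\dell^k_j\le\frac n\Lambda=\frac\tau T .
\end{equation}
By Lemma \ref{lem:weights},
\begin{equation}\label{eq:u}
u_i:=\sum_j\Pr[i\in S_j(t)]=\frac1\Lambda\sum_j\beta_{ij}=\frac{(Aq)_i}\Lambda\ge\tau+\frac g2\max\{0,2-3q_i\}.
\end{equation}
Call agent $i$ \emph{critical} if $u_i<\tau+g/8$. By (\ref{eq:u}), every critical agent has $q_i>1/2$.

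\medskip\noindent\textbf{Step 2: two levels for each project.}
Shift $t$ by $\delta$ in both directions, with a reflection at the ends of the interval:
$$t^-=|t-\delta|,\qquad t^+=\Lambda-|\Lambda-t-\delta| .$$
Then $t^-\le t^+\le t^-+2\delta$. On the intervals $[0,\delta]$, $[\delta,\Lambda-\delta]$ and $[\Lambda-\delta,\Lambda]$, the density of $t^-$ is respectively $2/\Lambda$, $1/\Lambda$ and $0$, and that of $t^+$ is $0$, $1/\Lambda$ and $2/\Lambda$. Thus a fair choice between $t^-$ and $t^+$ is uniform in $[0,\Lambda]$.

Define $L_j=S_j(t^+)$ and $U_j=S_j(t^-)$, so that $L_j\subseteq U_j$. This random pair has the following properties.
\begin{itemize}
\item[(i)] A fair choice between $L_j$ and $U_j$ is distributed as $S_j(t)$.
\item[(ii)] $\Pr[i\in L_j]\ge(\beta_{ij}-\delta)/\Lambda$, because $t^+\le t+\delta$.
\item[(iii)] If $\delta\le\beta_{ij}\le\Lambda-\delta$, then $\Pr[i\in U_j\setminus L_j]=2\delta/\Lambda$, by the above densities. We then call $j$ \emph{flexible} for $i$.
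\item[(iv)] The set $U_j\setminus L_j=\{i:t^-<\beta_{ij}\le t^+\}$ contains at most one critical agent. Indeed, if $i$ is critical and $i\prec_jk$, then $\beta_{ij}-\beta_{kj}\ge q_i>2\delta$.
\end{itemize}
If $U_j\setminus L_j$ contains a critical agent, we say that she \emph{owns} project $j$.

\medskip\noindent\textbf{Step 3: two halves.}
Let $i$ be critical. Then $\beta_{ij}\ge q_i>\delta$ for all $j$, and $\sum_j\beta_{ij}=\Lambda u_i<m(\frac n2+\frac58)$. A project which is not flexible for $i$ has $\beta_{ij}>n-\frac1{16}$. As $n\ge2$, the number of such projects is at most
$$m\,\frac{n/2+5/8}{n-1/16}\le\frac{26}{31}\,m<\frac67\,m .$$
Apply Lemma \ref{lem:round} with two equally likely options per project. The vector of the first option indicates the critical agents for whom the project is flexible, and the vector of the second is zero. Any outcome gives a partition $[m]=J_1\cup J_2$ in which each critical agent has at least $m/14-K\sqrt n\ge m/16$ flexible projects in each part. Fix such a partition.

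\medskip\noindent\textbf{Step 4: rounding.}
Apply Lemma \ref{lem:round} to $J_1$ and, independently, to $J_2$. The options of project $j$ are the values of $(L_j,U_j)$, with the distribution of Step 2. The vector of an option is the concatenation of the indicator vectors of $L_j$ and $U_j\setminus L_j$. From now on, $(L_j,U_j)$ denotes the selected option. For $h\in\{1,2\}$, let
$$\ell^h_i=|\{j\in J_h:i\in L_j\}|,\qquad w^h_i=|\{j\in J_h:i\in U_j\setminus L_j\}| .$$
These numbers are always within $R$ of their expectations. Hence the error
$$\xi^h_i=\ell^h_i+\tfrac12w^h_i-\E\big[\ell^h_i+\tfrac12w^h_i\big]$$
satisfies $|\xi^h_i|\le3R/2$ and $\E\,\xi^h_i=0$.

If $i$ is not critical, then (ii) gives
\begin{equation}\label{eq:noncrit}
\ell^1_i+\ell^2_i\ge u_i-\delta g-2R\ge\tau+g/16-2R\ge\tau .
\end{equation}
If $i$ is critical, then she owns exactly $w^h_i$ projects of $J_h$, and (iii) gives
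\begin{equation}\label{eq:crit}
w^h_i\ge\frac m{16}\cdot\frac{2\delta}\Lambda-R=\frac g{128}-R\ge3R .
\end{equation}

\medskip\noindent\textbf{Step 5: each half corrects the other.}
For $j\in J_h$, set
$$\theta_j=\begin{cases}\frac12-\xi^{3-h}_i/w^h_i&\text{if $j$ is owned by agent $i$,}\\ \frac12&\text{if $j$ has no owner.}\end{cases}$$
By (\ref{eq:crit}), $\theta_j\in[0,1]$. Let $O_i$ be the set of projects owned by a critical agent $i$. By (i), every outcome satisfies
\begin{equation}\label{eq:exact}
\ell^1_i+\ell^2_i+\sum_{j\in O_i}\theta_j=\sum_{h=1}^2\Big(\ell^h_i+\tfrac12w^h_i-\xi^h_i\Big)=u_i\ge\tau .
\end{equation}
Now consider the fractional cost
$$\Phi=\sum_j\big((1-\theta_j)\,\pi_j(L_j)+\theta_j\,\pi_j(U_j)\big).$$
Let $j\in J_h$, and condition on the selection made in $J_h$. This fixes $L_j$, $U_j$, the owner $i$ of $j$ if there is one, and $w^h_i$. By independence, $\xi^{3-h}_i$ still has mean zero, so the conditional expectation of $\theta_j$ is $1/2$. By (i) and (\ref{eq:price}), $\E\,\Phi\le\tau/T$. Fix an outcome with $\Phi\le\tau/T$.

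\medskip\noindent\textbf{Step 6: the solution.}
Start with $x_j=\pi_j(L_j)$ for all $j$. For each critical agent $i$, let $k_i=\lfloor\sum_{j\in O_i}\theta_j\rfloor$. Raise $x_j$ to $\pi_j(U_j)$ in the $k_i$ projects of $O_i$ for which the increment $\pi_j(U_j)-\pi_j(L_j)$ is smallest.

The increments are non-negative, and the $\theta_j$ with $j\in O_i$ lie in $[0,1]$ and sum to at least $k_i$. So this operation costs at most $\sum_{j\in O_i}\theta_j(\pi_j(U_j)-\pi_j(L_j))$. The sets $O_i$ are disjoint by (iv), hence $|\x|\le\Phi\le\tau/T$. Non-critical agents are satisfied by (\ref{eq:noncrit}). A critical agent has $\sat_i(\x)\ge\ell^1_i+\ell^2_i+k_i=\lfloor u_i\rfloor\ge\tau$ by (\ref{eq:exact}), because $\tau$ is an integer.

Finally, $q$ is rational, and each pair $(L_j,U_j)$ takes $O(n)$ values, with rational probabilities. Lemma \ref{lem:round} lists the outcomes of each half in polynomial time, and we can try all pairs of outcomes in Step 5.
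\end{proof}

\section{Few Projects: Half Is Out of Reach}\label{sec:few}

We now show that the condition $m=\Omega(n^{3/2})$ is necessary, even for the smaller threshold $m/2$ and even with a slightly larger budget.

\begin{theorem}\label{thm:imposs}
There is a constant $c>0$ such that, whenever $3\le m\le cn^{3/2}$, some instance with $n$ agents and $m$ projects has the following property. Every solution with $|\x|\le1+c\Delta/m$ has $\min_i\sat_i(\x)\le m/2-c\Delta$.
\end{theorem}

Here is the idea when $n\le m$. The agents come in couples. In most projects the two members of a couple have the same demand, and the couples are arranged as the agents of Example \ref{ex:ladder}. This keeps the average of $\sat_i$ below roughly $m/2+m/n$. In $\Theta(n)$ further projects the demands are random. These projects create a difference of order $\sqrt n$ within a typical couple, and the other projects cannot repair it. A solution can avoid the difference only by funding most random projects almost fully or almost not at all. We distort the demands slightly so that this becomes too expensive.

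\subsection{Random Projects}

Let $e_1,e_2,e_3$ be unit vectors of $\mathbb R^3$ with sum zero, and let $P$ be uniform on the unit sphere. The \emph{disc triple} \cite{GW} consists of the numbers $Y_j=(1+\langle P,e_j\rangle)/2$ for $j=1,2,3$. Each of them is uniform in $[0,1]$ by Archimedes' theorem, and their sum is $3/2$. With $h(t)=t(1-t)$, we also have
$$\sum_{j=1}^3h(Y_j)=\frac34-\frac14\sum_{j=1}^3\langle P,e_j\rangle^2\ge\frac34-\frac14\cdot\frac32=\frac38 .$$

Let $Y\in[0,1]^{3\ell}$ consist of $\ell$ independent disc triples. For $\z\in[0,1]^{3\ell}$, define
$$Z_\z(Y)=|\{j:Y_j\le z_j\}|-|\z|,\qquad H(\z)=\sum_jh(z_j)\le\frac{3\ell}4 .$$
Note that $\E\,Z_\z(Y)=0$. The next two lemmas are proved in Appendix \ref{app:prob}. The first says that $Z_\z(Y)$ fluctuates when $H(\z)$ is large. The second transfers such information to a finite sample, for all $\z$ at once.

\begin{lemma}\label{lem:tail}
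There is a constant $\gamma\in(0,1)$ such that, if $H(\z)\ge\ell/4$ and $k$ is an integer with $1\le k\le\ell/6$, then $\Pr[Z_\z(Y)\le-\gamma\sqrt{k\ell}]\ge\gamma^k$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $Y^1,\tilde Y^1,\dots,Y^s,\tilde Y^s$ be independent copies of $Y$. Let either $F^i_\z=Z_\z(Y^i)$ for all $i$, or $F^i_\z=Z_\z(Y^i)-Z_\z(\tilde Y^i)$ for all $i$. For every $1$-Lipschitz function $\psi$, the random variable
$$\sup_{\z\in[0,1]^{3\ell}}\Big(\frac1s\sum_{i=1}^s\psi(F^i_\z)-\E\,\psi(F^1_\z)\Big)$$
is non-negative and has expectation at most $24\ell/\sqrt s$.
\end{lemma}

Given $\eta\in(0,1]$, the function $f(t)=t-\eta h(t)$ is an increasing bijection of $[0,1]$. An agent of \emph{type} $Y$ demands $f(Y_j)$ for the $j$-th of $3\ell$ \emph{random projects}. Whatever her type,
\begin{equation}\label{eq:total}
\sum_{j=1}^{3\ell}f(Y_j)\le\frac{3\ell}2-\frac{3\eta\ell}8 .
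\end{equation}
Suppose that the random projects receive amounts $x_j\ge0$, and let $z_j=f^{-1}(\min\{x_j,1\})$. Then $\sum_{j\le3\ell}x_j\ge|\z|-\eta H(\z)$. So the number of random projects for which an agent of type $Y$ is locally satisfied is
\begin{equation}\label{eq:count}
|\z|+Z_\z(Y)\le\sum_{j=1}^{3\ell}x_j+\eta H(\z)+Z_\z(Y).
\end{equation}

\subsection{Proof of Theorem \ref{thm:imposs}}

It is convenient to rescale the budget. Consider non-negative demands which sum to at most $B$ for each agent, where $0<B\le m$. We say that they have \emph{deficit} $D$ if every $\x\ge0$ satisfies
$$\min_i\sat_i(\x)\le\frac m2+(|\x|-B)-D .$$
If $D>0$, dividing the demands by $B$ gives an instance in which $|\x|\le1+\frac D{2m}$ implies $\min_i\sat_i(\x)\le\frac m2-\frac D2$. It is therefore enough to obtain a deficit of $\Omega(\Delta)$.

Let $M=(1536/\gamma^2)^2$, and let $m_0$ be a sufficiently large constant. The constant $c$ is chosen last. Since $3\le cn^{3/2}$, we may assume that $n$ exceeds any given constant.

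\medskip\noindent\textbf{Case 1: $n\le Mm$.}
Set
$$s=\lfloor n/2\rfloor,\qquad\ell=\big\lfloor\min\{m/3,\ (\gamma^2/768)^2s\}\big\rfloor,\qquad\eta=\gamma^2/\sqrt\ell .$$
For large $n$ we have $\ell=\Omega(n)$ and $\ell\ge6$. Moreover, $48\ell/\sqrt s\le\eta\ell/16$.

There are $s$ couples of agents, and one agent is duplicated if $n$ is odd. In the $3\ell$ random projects, the members of couple $i$ have types $Y^i$ and $\tilde Y^i$. Let $m'$ be the largest even number not exceeding $m-3\ell$. There are $m'$ \emph{regular} projects. Both members of couple $i$ demand $i/s$ in half of them and $(s+1-i)/s$ in the other half. If one project remains, all its demands are $0$. By (\ref{eq:total}), the demands of each agent sum to at most
\begin{equation}\label{eq:B}
B:=\frac{3\ell}2-\frac{3\eta\ell}8+\frac{m'(s+1)}{2s}\le\frac m2+\frac m{2s}-\frac{3\eta\ell}8 .
\end{equation}

Write $t_+=\max\{t,0\}$ and $G(\z)=\E\,(Z_\z(Y^1)-Z_\z(\tilde Y^1))_+$. Recall that $\min\{a,b\}=a-(a-b)_+$. Apply the first form of Lemma \ref{lem:sample} with $\psi(t)=t$ and the second form with $\psi(t)=-t_+$. The sum of the two suprema has expectation at most $48\ell/\sqrt s$. Hence we can fix the types so that
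\begin{equation}\label{eq:couples}
\frac1s\sum_{i=1}^s\min\{Z_\z(Y^i),Z_\z(\tilde Y^i)\}\le-G(\z)+\frac{\eta\ell}{16}\qquad\text{for all }\z .
\end{equation}
If $H(\z)\ge\ell/4$, then Jensen's inequality and Lemma \ref{lem:tail} with $k=1$ give
$$G(\z)\ge\E\,(-Z_\z(Y))_+\ge\gamma^2\sqrt\ell=\eta\ell\ge\eta H(\z).$$
Since $G\ge0$, it follows that $\eta H(\z)-G(\z)\le\eta\ell/4$ for every $\z$.

Take any $\x\ge0$. A regular project $j$ locally satisfies at most $sx_j$ couples. Pick the less satisfied member of each couple, and average over the couples. By (\ref{eq:count}) and (\ref{eq:couples}),
$$\min_i\sat_i(\x)\le1+|\x|+\eta H(\z)-G(\z)+\frac{\eta\ell}{16}\le1+|\x|+\frac{5\eta\ell}{16}.$$
Together with (\ref{eq:B}), this gives the deficit
$$D=\frac{\gamma^2\sqrt\ell}{16}-\frac m{2s}-1 .$$
The first term is $\Omega(\sqrt n)$, with a constant that does not depend on $c$, while $\frac m{2s}\le\frac{2m}n\le2c\sqrt n$. For small $c$ we get $D=\Omega(\sqrt n)$, and $\sqrt n\ge\Delta$.

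\medskip\noindent\textbf{Case 2: $n>Mm$ and $m\ge m_0$.}
Set
$$\ell=\lfloor m/3\rfloor,\qquad k=\big\lfloor\min\{\ell/6,\ \log_M(n/m)\}\big\rfloor\ge1,\qquad a=\frac\gamma2\sqrt{k\ell},\qquad\eta=\frac a\ell .$$
Then $a=\Omega(\Delta)$, and $a\ge64$ if $m_0$ is large enough. The $n$ agents have types $Y^1,\dots,Y^n$ in $3\ell$ random projects. They demand $0$ in the remaining projects, of which there are at most two. By (\ref{eq:total}), we can take $B=\frac{3\ell}2-\frac{3a}8\le\frac m2-\frac{3a}8$. Since $n/\ell>M^k$,
$$\varepsilon:=\frac{48\ell}{\sqrt n}<48\sqrt\ell\,\Big(\frac{\gamma^2}{1536}\Big)^k\le\frac{\gamma^{k+1}\sqrt\ell}{32}\le\frac{a\gamma^k}{16}.$$
Apply the first form of Lemma \ref{lem:sample}, with $s=n$, to $\psi_1(t)=t$ and to $\psi_2(t)=\min\{0,t+a\}$. We can fix the types so that the two suprema sum to at most $\varepsilon$. Each of them is then at most $\varepsilon$.

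If $H(\z)\ge\ell/4$, then Lemma \ref{lem:tail} gives $\E\,\psi_2(Z_\z(Y))\le-a\gamma^k<-\varepsilon$. So the sample average of $\psi_2(Z_\z(Y^i))$ is negative, and some agent has $Z_\z(Y^i)<-a\le-\eta H(\z)$. If $H(\z)<\ell/4$, then $\eta H(\z)\le a/4$, and the bound for $\psi_1$ gives an agent with $Z_\z(Y^i)\le\varepsilon\le a/16$. In both cases (\ref{eq:count}) yields $\min_i\sat_i(\x)\le2+|\x|+\frac{5a}{16}$. We obtain the deficit $D=\frac a{16}-2\ge\frac a{32}=\Omega(\Delta)$.

\medskip\noindent\textbf{Case 3: $3\le m<m_0$.}
We keep the budget $1$ and use a grid, as in Section 5.1 of \cite{GLMP}. Since $n$ is large, the instance can contain every demand vector whose entries are multiples of $1/(2m^2)$. Let $|\x|\le1+\frac1{2m}$. The $m-1$ smallest coordinates of $\x$ sum to at most $(1-\frac1m)(1+\frac1{2m})\le1-\frac1{2m}$. Replace each of them by the next strictly larger multiple of $1/(2m^2)$, and replace the remaining coordinate by $0$. The result has sum at most $1$, so it is the demand vector of some agent $i$. She has $\sat_i(\x)\le1\le\frac m2-\frac m6$. As $\Delta\le m$, the theorem holds in this case when $c\le\min\{\frac16,\frac1{2m_0}\}$. \qed

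\subsection{Proof of Theorem \ref{thm:main}}

Part (a) follows from Proposition \ref{prop:upper} and from Theorem \ref{thm:exact} with $\tau=\lfloor T\rfloor$, which is at least $m/2$ because $m\ge2n$. Part (b) follows from Propositions \ref{prop:upper} and \ref{prop:additive}, because $T-\frac m2=\frac m{2n}=O(\sqrt n)$. For part (c), Theorem \ref{thm:imposs} gives $\tau^*(n,m)\le\frac m2-c\Delta$. Proposition \ref{prop:additive} and the trivial bound $\tau^*(n,m)\ge0$ give $\tau^*(n,m)\ge\frac m2-K\Delta$. Corollary \ref{cor:half} follows from (a) and (c). \qed

\section{Satisfying All Agents of a Given Instance}\label{sec:complexity}

\subsection{At-Least-Half Scenario}

The problem \AAS$(\tau)$ of \cite{GLMP} asks whether a given instance has a budget-feasible solution satisfying all agents. In Section \ref{sec:few}, all-or-nothing solutions were the ones we had to exclude. Here we force the solution to be of this form, and let it encode a set of vertices.

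\begin{theorem}\label{thm:np}
\AAS$(m/2)$ is strongly NP-complete, even if the demands of every agent sum to exactly $1$.
\end{theorem}

\begin{proof}
The problem is in NP because each $x_j$ can be lowered to $0$ or to a demand for project $j$ \cite[Observation 1]{GLMP}. We reduce from the problem of deciding whether a graph with $2k$ vertices has an independent set of size $k$, where $k\ge3$. This is NP-hard, since any instance of \textsc{independent set} can be padded with isolated or universal vertices.

There is one project per vertex, so $m=2k$. Let $Q=3k$, and rescale the budget to $B=kQ$. There are three kinds of agents, all with integer demands summing to $B$.
\begin{itemize}
\item For $t\in[Q-1]$, \emph{base agent} $t$ demands $t$ in the first $k$ projects and $Q-t$ in the others.
\item For $t\in\{k,\dots,2k\}$ and distinct projects $j,j',j''$, there is a \emph{test agent}. Start from base agent $t$, set the demand for $j$ to $Q$, and set those for $j'$ and $j''$ to $0$. This adds at most $2k$ and removes at least $2k$. Then increase demands arbitrarily, without exceeding $Q$, until their sum is $B$.
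\item For each edge $\{u,v\}$ with $u<v$, an \emph{edge agent} demands $Q+1$ for $u$ and $0$ for $v$. Her other demands lie in $[Q]$ and are chosen so that the sum is $B$. This is possible because $Q+2k-1\le B\le(2k-1)Q+1$.
\end{itemize}
For a set $X$ of $k$ projects, let $\x^X$ give $Q$ to the projects of $X$ and $0$ to the others. This solution is budget-feasible, and it satisfies all base and test agents. The agent of edge $\{u,v\}$ is locally satisfied exactly for $v$ and for the projects of $X\setminus\{u,v\}$. Hence $\x^X$ satisfies all agents if and only if $X$ is independent.

It remains to show that every budget-feasible $\x$ satisfying all agents is of this form. Project $j$ locally satisfies at most $x_j$ base agents, so the values $\sat_t(\x)$ of the $Q-1$ base agents sum to at most $kQ$. Each value is at least $k$, so at most $k$ of them exceed $k$. Therefore some base agent $t\in\{k,\dots,2k\}$ is locally satisfied for a set $X$ of exactly $k$ projects.

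Suppose that $x_j<Q$ for some $j\in X$, and pick two other projects $j',j''\in X$. Outside $X$, the test agent $(t,j,j',j'')$ demands at least as much as base agent $t$. So she can be locally satisfied only in $X\setminus\{j\}$, a contradiction. Thus $x_j\ge Q$ for all $j\in X$, and the budget forces $\x=\x^X$. The number of agents and all numerical values are polynomial in $k$.
\end{proof}

\subsection{Egalitarian Objective}

The egalitarian problem asks for a budget-feasible solution maximizing $\min_i\sat_i(\x)$.

\begin{theorem}\label{thm:egal}
The egalitarian problem can be solved in polynomial time up to an additive error of $K\sigma(n,m)\le K\sqrt n$. For some constant $\varepsilon>0$, achieving an additive error of $\varepsilon\sqrt n$ is NP-hard.
\end{theorem}

\begin{proof}
Let the options of project $j$ be the amounts in $\{0\}\cup\{\dell^i_j:i\in N\}$. By linear programming, find distributions on these options which maximize $\min_i\E\,\sat_i(\x)$ subject to $\E|\x|\le1$. The value of this program is at least the egalitarian optimum. Apply Lemma \ref{lem:round}, where the vector of an option indicates the locally satisfied agents, and return the outcome of smallest total.

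For the second claim we use the following theorem of Charikar et al.\ \cite{CNN}. Given $O(p)$ subsets of a set of size $p$, it is NP-hard to distinguish two cases: either some two-coloring of the elements splits every subset evenly, or every two-coloring has imbalance $\Omega(\sqrt p)$ on some subset. We may assume that all subsets have even size. Add $p$ elements which belong to no subset, and call $V$ the resulting ground set. In the first case, the coloring can now be chosen to split $V$ evenly too.

The projects are the elements of $V$, a set $V'$ of size $2p$, and a set $V''$ of size $p$. Every non-zero demand is $\frac1{2p}$, so a budget-feasible solution amounts to funding a set $X$ of at most $2p$ projects. One agent demands $V$ and another demands $V'$. For each $S$ which is a given subset or the complement in $V$ of one, an agent demands $S$ together with $p-|S|/2$ projects of $V''$. There are $n=O(p)$ agents, and each demands at most $2p$ projects.

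In the first case, fund one color class and half of $V'$. Every agent then has exactly $p$ unmet demands. Conversely, suppose that $X$ leaves at most $p+d$ unmet demands for every agent, where $d\ge0$. The first two agents force $|X\cap V|\ge p-d$ and $|X\cap V'|\ge p-d$. Hence $|X\cap V|\le p+d$ and $|X\cap V''|\le2d$. The agent of $S$ now gives $|X\cap S|\ge|S|/2-3d$, and the agent of $V\setminus S$ gives $|X\cap S|\le|S|/2+4d$. So $X$ defines a coloring with imbalance at most $8d$ on every subset. An algorithm with additive error $\varepsilon\sqrt n$, for small $\varepsilon$, would therefore distinguish the two cases.
\end{proof}

\section{The Smallest Total Budget}\label{sec:budget}

Let $b^*(n,m)$ be the smallest $b$ such that every instance with $n$ agents and $m$ projects has a solution of total at most $b$ satisfying all agents for $\tau=m/2$. It is shown in \cite{GLMP} that $b^*(n,m)\le2$, by giving $2/m$ to each project, and that this is nearly tight for exponentially many agents. Our results give the dependence on $n$.

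\begin{theorem}\label{thm:budget}
If $m\ge Cn^{3/2}$ and $m$ is even, then $b^*(n,m)=\frac n{n+1}$. If $3\le m\le cn^{3/2}$, then $b^*(n,m)=1+\Theta(\Delta/m)$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition \ref{prop:upper} and Theorem \ref{thm:exact} with $\tau=m/2$. The lower bound of the second claim is Theorem \ref{thm:imposs}.

For the upper bound, let $\varepsilon=4K\sigma(n,m)/m$. If $\varepsilon\ge1$, then $\Delta\ge\frac m{4K}$ and the bound $b^*(n,m)\le2$ suffices. Otherwise $m>4$ and $\Delta=\sigma(n,m)$. Let each project receive $4/m$ with probability $\varepsilon$, and otherwise follow the lottery of Proposition \ref{prop:additive}. An agent has at most $m/4$ demands above $4/m$, so
$$\E\,\sat_i(\x)\ge(1-\varepsilon)\frac m2+\varepsilon\,\frac{3m}4=\frac m2+K\sigma(n,m),\qquad\E|\x|\le1+3\varepsilon .$$
Apply Lemma \ref{lem:round} with the vectors indicating the locally satisfied agents. Every outcome satisfies all agents, and some outcome has total at most $1+12K\Delta/m$.
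\end{proof}

\section{Conclusion and Future Work}

Two effects compete when all agents must be satisfied. Meeting demands exactly is worth $\frac m{2n}$ projects per agent beyond one half. Having to choose a single solution instead of a lottery can cost on the order of $\sqrt n$. We have shown that the second effect vanishes completely when $m\ge Cn^{3/2}$, and that it puts one half out of reach when $3\le m\le cn^{3/2}$.

We did not optimize the constants, and between the two ranges we only know $\tau^*(n,m)$ up to $O(\sqrt n)$. Does the number of agents in Corollary \ref{cor:half}, divided by $m^{2/3}$, have a limit? The instances of Section \ref{sec:few} are random, and an explicit construction would be of interest. Finally, the reduction of Theorem \ref{thm:np} uses $\Theta(m^4)$ agents, whereas the answer is always positive with at most $(m/C)^{2/3}$ agents. We do not know whether \AAS$(m/2)$ is already hard with $O(m^{2/3})$ agents.

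\appendix

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

We use Spencer's theorem \cite{Spencer} in the following form. There is a constant $K_0$ such that, for every $r\times k$ matrix $W$ with entries in $\{-1,0,1\}$, one can find in deterministic polynomial time a vector $\chi\in\{-1,1\}^k$ with $\|W\chi\|_\infty\le K_0\sigma(r,k)$. For $0/1$ matrices, see \cite[Lemma 11]{LRR} when $k\le r$, and \cite[Lemma 2.3 and Appendix A]{MS} when $k>r$ (numbering of the arXiv versions). The signed case follows by stacking the positive and negative parts of $W$, since $\sigma(2r,k)\le\sqrt2\,\sigma(r,k)$. We also use that $\sigma(r,k)$ is non-decreasing in $k$, and that $\sigma(r,k)/\sqrt k$ is non-increasing in $k$.

We modify the family $y=(y_j)_{j\in J}$ by random steps, as in \cite{LSV,Doerr}. Each step preserves the expectation of $y$ and keeps every $y_j$ a probability distribution. We track the vector $V(y)=\sum_{j,\omega}y_j(\omega)v(j,\omega)$.

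Let $p=\sum_j|\Omega_j|$ and $L=\lceil\log_2p\rceil$. Order each $\Omega_j$ and draw a single $U$ uniformly in $[0,1)$. Replace every cumulative sum $a$ of every $y_j$ by $2^{-L}\lfloor2^La+U\rfloor$. This preserves expectations, and all probabilities become multiples of $2^{-L}$. Each of them changes by at most $2^{-L}$, so $V(y)$ changes by at most $1$ in each coordinate.

Now perform rounds $b=L,L-1,\dots,1$. At the start of round $b$, all probabilities are multiples of $2^{-b}$. For each $j$, the number of options whose probability is an odd multiple of $2^{-b}$ is even and at most $2^b$. Pair these options arbitrarily. Let $W$ have a column $v(j,\omega)-v(j,\omega')$ for each pair $(\omega,\omega')$ of each $j$. Take the vector $\chi$ given by Spencer's theorem, and multiply it by a single uniformly random sign. In each pair, move a mass of $2^{-b}$ from $\omega'$ to $\omega$ if the sign of the pair is positive, and from $\omega$ to $\omega'$ otherwise.

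The round preserves expectations, and all probabilities become non-negative multiples of $2^{-(b-1)}$. Each coordinate of $V(y)$ changes by at most
$$2^{-b}K_0\,\sigma(r,2^b|J|)\le2^{-b/2}K_0\,\sigma(r,|J|).$$
After the last round, each $y_j$ is concentrated on a single option $\omega_j$, which has the required distribution. The total change is at most $1+3K_0\sigma(r,|J|)$, so we can take $K=1+3K_0$.

For the algorithm, maintain an explicit list of families with their probabilities. The first step produces at most $p+1$ families, and each round at most doubles their number. After each round, keep only the families in the support of a basic solution of the linear system expressing the original $y$ as a convex combination of the current families. This leaves at most $p+1$ families, with probabilities of polynomial size. It affects neither the expectation nor the error bound. \qed

\section{Proofs of Lemmas \ref{lem:tail} and \ref{lem:sample}}\label{app:prob}

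\begin{proof}[Proof of Lemma \ref{lem:tail}]
Consider first one disc triple and $\z\in[0,1]^3$. The variance of $|\{j:Y_j\le z_j\}|$ is a continuous function of $\z$, because each $Y_j$ is uniform. We claim that it is positive if some $z_j$ lies in $(0,1)$.

Indeed, the projection of $P$ on the plane spanned by $e_1,e_2,e_3$ has a positive density on the open unit disc. In this plane, the equations $Y_1=z_1$, $Y_2=z_2$ and $Y_3=z_3$ define pairwise non-parallel lines, and the $j$-th line meets the open disc. Take a point of the open disc which lies on this line only. Near that point, the count takes different values on the two sides of the line. This proves the claim. By compactness, there is a constant $v_0>0$ such that the variance is at least $v_0$ whenever $h(z_1)+h(z_2)+h(z_3)\ge1/8$.

Now let $\z\in[0,1]^{3\ell}$ with $H(\z)\ge\ell/4$. Call a triple \emph{active} if it contributes at least $1/8$ to $H(\z)$. A triple contributes at most $3/4$, so at least $\ell/6$ triples are active. Partition the triples into $k$ groups, each containing at least $\lfloor\frac\ell{6k}\rfloor\ge\max\{1,\frac\ell{12k}\}$ active triples.

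Let $X$ be the contribution of one group to $Z_\z(Y)$. It is a sum of independent centered terms of absolute value at most $3$, and its variance is $V\ge v_0\max\{1,\frac\ell{12k}\}$. Thus $\E X^4\le3V^2+9V\le\kappa V^2$, where $\kappa=3+9/v_0$. H\"older's inequality gives $\E|X|\ge V^{3/2}/(\E X^4)^{1/2}\ge\sqrt{V/\kappa}$. As $X$ is centered, $\E(-X)_+\ge\frac12\sqrt{V/\kappa}$. By the Paley--Zygmund inequality,
$$\Pr\Big[X\le-\tfrac14\sqrt{V/\kappa}\Big]\ge\frac14\cdot\frac{(\E(-X)_+)^2}{V}\ge\frac1{16\kappa}.$$
The groups are independent. With probability at least $(16\kappa)^{-k}$, this event occurs in all of them, and then $Z_\z(Y)\le-\frac14\sqrt{v_0/(12\kappa)}\,\sqrt{k\ell}$. We take $\gamma=\min\{\frac1{16\kappa},\frac14\sqrt{v_0/(12\kappa)}\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
The supremum is non-negative because $F^i_\z=0$ for $\z=(1,\dots,1)$. It is measurable because, by continuity from the right, it can be restricted to rational $\z$.

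Let $\epsilon_1,\dots,\epsilon_s$ be independent uniform signs. We use two standard inequalities (see \cite[Chapter 4]{LT} and \cite[Lemmas 26.2 and 26.9]{SB}). The symmetrization inequality states that
$$\E\sup_\phi\sum_i\big(\phi(X_i)-\E\,\phi(X_i)\big)\le2\,\E\sup_\phi\sum_i\epsilon_i\phi(X_i)$$
for independent identically distributed $X_i$ and a countable, uniformly bounded class of functions $\phi$. The contraction inequality states that $\E\sup_{a\in\mathcal A}\sum_i\epsilon_i\psi(a_i)\le\E\sup_{a\in\mathcal A}\sum_i\epsilon_ia_i$ for a bounded set $\mathcal A\subseteq\mathbb R^s$ and a $1$-Lipschitz function $\psi$. Together they bound the expectation in the lemma by
\begin{equation}\label{eq:rad}
\frac2s\,\E\sup_\z\sum_{i=1}^s\epsilon_iF^i_\z .
\end{equation}
Each $F^i_\z$ is a sum of $3\ell$ terms, of which the $j$-th depends on $\z$ only through $z_j$. This term is ${\bf 1}[Y^i_j\le z_j]-z_j$ in the first form, and ${\bf 1}[Y^i_j\le z_j]-{\bf 1}[\tilde Y^i_j\le z_j]$ in the second. We bound each $j$ separately.

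Condition on the sample, and sort the indices $i$ by increasing $Y^i_j$. Then $\sum_i\epsilon_i{\bf 1}[Y^i_j\le z_j]$ is a partial sum of a simple random walk of length $s$. By Doob's $L^2$ inequality,
$$\E\sup_{z_j}\Big|\sum_i\epsilon_i{\bf 1}[Y^i_j\le z_j]\Big|\le2\sqrt s .$$
The same bound holds for $\tilde Y$, and $\E\sup_{z_j}|z_j\sum_i\epsilon_i|\le\sqrt s$. Each $j$ therefore contributes at most $4\sqrt s$, and (\ref{eq:rad}) is at most $\frac2s\cdot3\ell\cdot4\sqrt s=24\ell/\sqrt s$.
\end{proof}

\end{document}
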